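# A Short Completeness Proof for Agentive Permissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Shi's theorem that the logic of four agentive permissions is strongly complete for multiagent transition systems. As in the original theorem, the set of agents is arbitrary and transitions may be nondeterministic. The proof uses a canonical model in which an action is a signed set of formulae and ensures exactly what follows from that set.

## 1 Introduction

Suppose that Ann and Bob share a workshop whose fuse blows when they draw more than 13A together. Bob may draw anything from 0A to 5A. If Ann draws 6A, the fuse holds whatever Bob does, so her action ***ensures*** that it holds. If she draws 12A, the fuse holds only for some choices of Bob, so her action merely ***admits*** of its holding.

Now let a house rule permit Ann to draw at most 10A. Following Shi [2024], one can make four statements about this rule:

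- (WA) *some permitted action of Ann admits of the fuse holding;*
- (WE) *some permitted action of Ann ensures that the fuse holds;*
- (SE) *every action of Ann that ensures that the fuse holds is permitted;*
- (SA) *every action of Ann that admits of the fuse holding is permitted.*

The first two are *weak* permissions and the last two are *strong* permissions. Only (SA) is false, as the 12A action shows.

The example suggests two observations. First, a non-permitted action witnesses the failure of a strong permission in the same way as a permitted action witnesses a weak one. Second, the statements depend on just two features of an action: whether it is permitted and what it ensures. A canonical model can therefore take an action to *be* this pair of features.

In this paper, we use these observations to reprove the strong completeness theorem of Shi [2024, Theorem 4], with its semantics (Section 3) and axioms (Section 4) unchanged. The proof has three steps. First, we restate the logical system as five principles that treat permitted and non-permitted actions alike (Section 4). Second, we define the canonical actions and determine their outcomes (Section 5.1), invoking each principle once. Third, we read off the truth lemma for all four modalities together (Section 5.2). The only outside results used are standard facts of propositional logic.

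## 2 Literature Review and Method Discussion

Shi [2024] introduced the logic and, besides completeness, established soundness, mutual undefinability of the modalities, and a model-checking bound. We do not revisit those three results. Shi's completeness proof is the only earlier one known to us. Its canonical actions are single formulae with a sign, and its mechanism has four clauses. It rests on a continuity lemma (Lemma 6 there) and four existence lemmas, one for each modality (Appendix D.1 of the full version). Each of the five lemmas collects formulae from *all* agents into one set and proves that set consistent. Three derived theorems of the system support these arguments.

We keep the canonical-model method and Shi's signs on actions. Putting signs on the modalities as well would by itself only merge the four existence lemmas into two. The remaining work is removed by two changes.

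(i) *The actions are defined by what the truth lemma needs.* A signed set of formulae is an action whenever the current state agrees with everything the set proves and everything it leaves open. The mechanism becomes set inclusion, and continuity becomes a direct application of one inference rule.

(ii) *The other agents are considered only after the next state is chosen.* Shi prepares each next state in advance, adding formulae that guarantee that every other agent has a permitted or a non-permitted action leading to it. Our Lemma 5 ends with the same choice between two signs, but shows that no preparation is necessary: *every* maximal consistent extension of one agent's action is an outcome of that action. The four multiagent consistency arguments of the existence lemmas thus disappear.

Several ingredients are familiar from other logics. Letting each agent choose a set of states and intersecting the choices is the idea behind alternating transition systems [Alur *et al.*, 1998] and choice in STIT logic [Horty, 2001]. Item 1 of Lemma 3 is the usual existence argument for a normal diamond [Blackburn *et al.*, 2001, Section 4.2]. Van Benthem *et al.* [2017, Theorem 4] characterise the families of exact outcome sets in two-player games by conditions called non-emptiness, consistency, and instantiatedness. Our Lemmas 4 and 5 verify multiagent counterparts of the last two. Chen *et al.* [2026] and Ciardelli [2026] study such outcome sets in concurrent games. We need no representation theorem of this kind, because Shi's mechanisms are allowed to be nondeterministic.

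## 3 Syntax and Semantics

The definitions in this section are those of Shi [2024]. Fix a set $\mathcal A$ of agents and a nonempty set of propositional variables. Neither has to be finite or countable.

**Definition 1.** A ***transition system*** $(S,\Delta,D,M,\pi)$ consists of

1. a set $S$ of states;
2. for each $s\in S$ and $a\in\mathcal A$, a set $\Delta_a^s$ of actions with a nonempty subset $D_a^s$ of permitted actions;
3. for each $s\in S$, a mechanism $M_s\subseteq\big(\prod_{a\in\mathcal A}\Delta_a^s\big)\times S$ that satisfies ***continuity***: every profile $\delta\in\prod_{a\in\mathcal A}\Delta_a^s$ has some $t\in S$ with $(\delta,t)\in M_s$;
4. a set $\pi(p)\subseteq S$ for each variable $p$.

A state $t$ is an ***outcome*** of action $i$ of agent $a$ in state $s$ if $(\delta,t)\in M_s$ for some profile $\delta$ with $\delta_a=i$.

The formulae of language $\Phi$ are generated by
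$$\varphi ::= p\mid\neg\varphi\mid\varphi\vee\varphi\mid \mathsf{WA}_a\varphi\mid \mathsf{WE}_a\varphi\mid \mathsf{SE}_a\varphi\mid \mathsf{SA}_a\varphi .$$
The symbols $\wedge,\to,\top,\bot$ are the standard abbreviations. An empty conjunction is $\top$ and an empty disjunction is $\bot$.

**Definition 2.** The relation $s\Vdash\varphi$ is defined by recursion. We put $s\Vdash p$ iff $s\in\pi(p)$ and read $\neg$ and $\vee$ classically. An action ***ensures*** $\varphi$ if all its outcomes satisfy $\varphi$. It ***admits*** of $\varphi$ if some outcome does, that is, if it does not ensure $\neg\varphi$. Then,

1. $s\Vdash\mathsf{WA}_a\varphi$ iff some action in $D_a^s$ admits of $\varphi$;
2. $s\Vdash\mathsf{WE}_a\varphi$ iff some action in $D_a^s$ ensures $\varphi$;
3. $s\Vdash\mathsf{SE}_a\varphi$ iff every action in $\Delta_a^s$ that ensures $\varphi$ is in $D_a^s$;
4. $s\Vdash\mathsf{SA}_a\varphi$ iff every action in $\Delta_a^s$ that admits of $\varphi$ is in $D_a^s$.

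Give the permitted actions the ***sign*** $+$ and the others the sign $-$. Abbreviate
$$\mathsf A_a^+\varphi:=\mathsf{WA}_a\varphi,\qquad \mathsf A_a^-\varphi:=\neg\mathsf{SA}_a\varphi,\qquad \mathsf E_a^+\varphi:=\mathsf{WE}_a\varphi,\qquad \mathsf E_a^-\varphi:=\neg\mathsf{SE}_a\varphi .$$
The four clauses then say that, for each sign $\sigma$,
$$
\begin{aligned}
s\Vdash\mathsf E_a^\sigma\varphi&\iff\text{some action of sign $\sigma$ in $\Delta_a^s$ ensures $\varphi$},\\
s\Vdash\mathsf A_a^\sigma\varphi&\iff\text{some action of sign $\sigma$ in $\Delta_a^s$ admits of $\varphi$}.
\end{aligned}\tag{1}
$$

## 4 Axioms

The axioms of Shi's system are the propositional tautologies and all instances of the following schemes:

- A1. $\neg\mathsf{WA}_a\bot$;
- A2. $\mathsf{WE}_a\top$;
- A3. $\mathsf{SA}_a\bot$;
- A4. $\mathsf{SE}_a\top\to\mathsf{SA}_a\top$;
- A5. $\mathsf{WA}_a(\varphi\vee\psi)\to\mathsf{WA}_a\varphi\vee\mathsf{WA}_a\psi$;
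- A6. $\mathsf{SA}_a\varphi\wedge\mathsf{SA}_a\psi\to\mathsf{SA}_a(\varphi\vee\psi)$;
- A7. $\mathsf{WE}_a\varphi\wedge\neg\mathsf{WE}_a\psi\to\mathsf{WA}_a(\varphi\wedge\neg\psi)$;
- A8. $\neg\mathsf{SE}_a\varphi\wedge\mathsf{SE}_a\psi\to\neg\mathsf{SA}_a(\varphi\wedge\neg\psi)$;
- A9. $\neg\mathsf{WA}_a\varphi\wedge\mathsf{SA}_a\psi\to\neg\mathsf{WA}_b(\varphi\wedge\psi)\wedge\mathsf{SA}_b(\varphi\wedge\psi)$.

Its ***theorems***, written $\vdash\varphi$, are generated from the axioms by four rules:

- IR1. From $\varphi$ and $\varphi\to\psi$, infer $\psi$.
- IR2. From $\varphi\to\psi$, infer $\mathsf{WA}_a\varphi\to\mathsf{WA}_a\psi$.
- IR3. From $\varphi\to\psi$, infer $\mathsf{SA}_a\psi\to\mathsf{SA}_a\varphi$.
- IR4. From $\bigwedge_{j\le m}\varphi_j\to\bigvee_{k\le n}\neg\psi_k$, infer $\bigwedge_{j\le m}\mathsf{WE}_{a_j}\varphi_j\to\bigvee_{k\le n}\mathsf{SE}_{b_k}\psi_k$, where $m,n\ge0$ and the agents $a_1,\dots,a_m,b_1,\dots,b_n$ are distinct.

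The notation $X\vdash\varphi$ means that $\varphi$ follows from the set $X$ and the theorems by IR1 alone. The set $X$ is *consistent* if $X\nvdash\bot$.

Thus, $X\vdash\varphi$ is classical propositional consequence from $X$ and the theorems, and we use its standard properties freely. Derivations are finite and the deduction theorem holds. Maximal consistent sets are closed under $\vdash$ and respect the Boolean connectives. We also need the following well-known lemma.

**Lemma 1 (Lindenbaum).** *Every consistent set has a maximal consistent extension. Consequently, $X\vdash\varphi$ iff $\varphi$ belongs to every maximal consistent extension of $X$.*

*Proof.* Since derivations are finite, Zorn's lemma gives the first statement. For the nontrivial direction of the second, apply the first to $X\cup\{\neg\varphi\}$, which is consistent when $X\nvdash\varphi$. ∎

The next lemma restates the system with signs.

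**Lemma 2.** *For all agents, signs, and formulae, and all $n\ge 0$:*

- S1. *If $\vdash\varphi\to\bigvee_{k\le n}\psi_k$, then $\vdash\mathsf A_a^\sigma\varphi\to\bigvee_{k\le n}\mathsf A_a^\sigma\psi_k$.*
- S2. $\vdash\mathsf E_a^\sigma\varphi\wedge\neg\mathsf E_a^\sigma\psi\to\mathsf A_a^\sigma(\varphi\wedge\neg\psi)$.
- S3. $\vdash\mathsf A_a^\sigma\top\to\mathsf E_a^\sigma\top$.
- S4. *If $\vdash\neg\bigwedge_{k\le n}\varphi_k$ and $a_1,\dots,a_n$ are distinct, then $\vdash\neg\bigwedge_{k\le n}\mathsf E_{a_k}^{\sigma_k}\varphi_k$.*
- S5. $\vdash\mathsf A_a^\sigma(\varphi\wedge\psi)\to\mathsf A_b^+\varphi\vee\mathsf A_b^-\psi$.

*Proof.* For S1 with sign $+$, apply IR2 and then A5 repeatedly, or A1 if $n=0$. With sign $-$, repeated use of A6, or A3 if $n=0$, gives $\vdash\bigwedge_k\mathsf{SA}_a\psi_k\to\mathsf{SA}_a\bigvee_k\psi_k$. Rule IR3 gives $\vdash\mathsf{SA}_a(\bigvee_k\psi_k)\to\mathsf{SA}_a\varphi$. Compose the two and contrapose.

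S2 is A7 for sign $+$ and, up to a double negation, A8 for sign $-$. S3 follows from A2 for sign $+$ and is the contrapositive of A4 for sign $-$. Once the indices in S4 are sorted by sign, its premise and conclusion are propositionally equivalent to those of IR4. For either sign, S5 follows from the contrapositive of A9 with $a$ and $b$ exchanged. ∎

## 5 Completeness

### 5.1 Canonical Transition System

A canonical action is a pair $(\sigma,T)$ of a sign and a set of formulae, called its ***content***. We want it to ensure $\varphi$ when $T\vdash\varphi$ and to admit of $\varphi$ when $T\nvdash\neg\varphi$. We make such a pair available in a state whenever this reading agrees with the state.

**Definition 3.** The canonical tuple $(S,\Delta,D,M,\pi)$ is given as follows.

1. The states are the maximal consistent sets, and $\pi(p)=\{s\in S\mid p\in s\}$.
2. The set $\Delta_a^s$ consists of all pairs $(\sigma,T)$, with $\sigma\in\{+,-\}$ and $T\subseteq\Phi$, such that for every $\varphi\in\Phi$,
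$$T\vdash\varphi\ \text{ implies }\ \mathsf E_a^\sigma\varphi\in s,\tag{E}$$
$$T\nvdash\neg\varphi\ \text{ implies }\ \mathsf A_a^\sigma\varphi\in s.\tag{A}$$
The set $D_a^s$ consists of those pairs in $\Delta_a^s$ that have $\sigma=+$.
3. $(\delta,t)\in M_s$ iff $t$ includes the content of $\delta_a$ for every agent $a$.

We first show that there are enough actions. Condition (A) says that $T$ proves every member of the set
$$N_a^\sigma(s)=\{\neg\psi\mid \mathsf A_a^\sigma\psi\notin s\},$$
so we build actions from this set.

**Lemma 3 (actions).** *Let $s$ be a state, $a$ an agent, $\sigma$ a sign, and $N=N_a^\sigma(s)$.*

1. *If $\mathsf A_a^\sigma\varphi\in s$, then $N\nvdash\neg\varphi$.*
2. *If $\mathsf E_a^\sigma\varphi\in s$, then $(\sigma,N\cup\{\varphi\})\in\Delta_a^s$.*
3. *If $N$ is consistent, then $(\sigma,N)\in\Delta_a^s$.*

*Proof.* For item 1, suppose $N\vdash\neg\varphi$. Then $\vdash\varphi\to\bigvee_{k\le n}\psi_k$ for some formulae $\psi_k$ with $\mathsf A_a^\sigma\psi_k\notin s$. Hence, $\mathsf A_a^\sigma\varphi\notin s$ by S1.

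For item 2, condition (A) holds because the content includes $N$. To check (E), let $N\cup\{\varphi\}\vdash\psi$. Then $N\vdash\neg(\varphi\wedge\neg\psi)$, so $\mathsf A_a^\sigma(\varphi\wedge\neg\psi)\notin s$ by item 1. Since $\mathsf E_a^\sigma\varphi\in s$, principle S2 gives $\mathsf E_a^\sigma\psi\in s$.

For item 3, consistency gives $\neg\top\notin N$, so $\mathsf A_a^\sigma\top\in s$. Then $\mathsf E_a^\sigma\top\in s$ by S3, and $(\sigma,N\cup\{\top\})\in\Delta_a^s$ by item 2. The sets $N$ and $N\cup\{\top\}$ have the same consequences, so $(\sigma,N)\in\Delta_a^s$ as well. ∎

By axiom A2 and item 2, every set $D_a^s$ is nonempty. The next lemma therefore completes the proof that the canonical tuple is a transition system.

**Lemma 4 (continuity).** *For every state $s$ and profile $\delta\in\prod_{a\in\mathcal A}\Delta_a^s$, some state $t$ satisfies $(\delta,t)\in M_s$.*

*Proof.* Write $\delta_a=(\sigma_a,T_a)$. By Lemma 1, it suffices to show that $\bigcup_aT_a$ is consistent. If it is not, take a finite inconsistent subset, group its members by agent, and conjoin each group. This gives a finite set $B\subseteq\mathcal A$ and formulae $\varphi_b$, for $b\in B$, such that $T_b\vdash\varphi_b$ and $\vdash\neg\bigwedge_{b\in B}\varphi_b$. By (E), the state $s$ contains $\mathsf E_b^{\sigma_b}\varphi_b$ for each $b\in B$. By S4, this contradicts the consistency of $s$. ∎

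The key fact is that the other agents, between them, leave open every state that an action's content allows.

**Lemma 5 (outcomes).** *A state $t$ is an outcome of an action $(\sigma,T)\in\Delta_a^s$ iff $T\subseteq t$.*

*Proof.* Every outcome includes $T$ by the definition of $M_s$. Conversely, let $T\subseteq t$. We claim that each agent $b$ has a sign $\tau_b$ with $N_b^{\tau_b}(s)\subseteq t$.

Suppose that both signs fail for $b$. As $t$ is maximal, there are $\varphi,\psi\in t$ with $\mathsf A_b^+\varphi\notin s$ and $\mathsf A_b^-\psi\notin s$. Then $\mathsf A_a^\sigma(\varphi\wedge\psi)\notin s$ by S5, so $T\vdash\neg(\varphi\wedge\psi)$ by (A). This is impossible, because the consistent set $t$ includes $T\cup\{\varphi,\psi\}$. The claim follows.

Being a subset of $t$, each $N_b^{\tau_b}(s)$ is consistent. By item 3 of Lemma 3, we obtain a profile by setting $\delta_a=(\sigma,T)$ and $\delta_b=(\tau_b,N_b^{\tau_b}(s))$ for $b\ne a$. All its contents are included in $t$, so $(\delta,t)\in M_s$. ∎

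### 5.2 Strong Completeness Theorem

**Lemma 6 (truth).** *In the canonical transition system, $s\Vdash\varphi$ iff $\varphi\in s$, for all states $s$ and formulae $\varphi$.*

*Proof.* We use induction on $\varphi$. Variables are covered by the definition of $\pi$, and the Boolean cases by the maximal consistency of $s$. Each modal formula is of the form $\mathsf E_a^\sigma\psi$ or $\mathsf A_a^\sigma\psi$, or has a negation of that form. It thus suffices to prove the equivalence for these two forms, assuming it for $\psi$ in all states.

By Lemma 5, the outcomes of an action $(\sigma,T)\in\Delta_a^s$ are the maximal consistent extensions of $T$. The induction hypothesis and Lemma 1 then give
$$
\begin{aligned}
(\sigma,T)\text{ ensures }\psi&\iff T\vdash\psi,\\
(\sigma,T)\text{ admits of }\psi&\iff T\nvdash\neg\psi .
\end{aligned}\tag{2}
$$

($\Rightarrow$) If $s\Vdash\mathsf E_a^\sigma\psi$, then $\mathsf E_a^\sigma\psi\in s$ by (1), (2), and (E). If $s\Vdash\mathsf A_a^\sigma\psi$, then $\mathsf A_a^\sigma\psi\in s$ by (1), (2), and (A).

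($\Leftarrow$) Let $N=N_a^\sigma(s)$. If $\mathsf E_a^\sigma\psi\in s$, then $(\sigma,N\cup\{\psi\})\in\Delta_a^s$ by item 2 of Lemma 3, and this action ensures $\psi$ by (2). If $\mathsf A_a^\sigma\psi\in s$, then $N\nvdash\neg\psi$ by item 1. In particular, $N$ is consistent, so $(\sigma,N)\in\Delta_a^s$ by item 3, and this action admits of $\psi$ by (2). In both cases, the formula holds in $s$ by (1). ∎

**Theorem 1 (strong completeness; Shi [2024]).** *Let $X\subseteq\Phi$ and $\varphi\in\Phi$. If $X\nvdash\varphi$, then some state of some transition system satisfies every formula in $X$ and does not satisfy $\varphi$.*

*Proof.* Lemma 1 gives a maximal consistent set $s\supseteq X$ with $\varphi\notin s$. By Lemma 6, the state $s$ of the canonical transition system is as required. ∎

## 6 Conclusion and Future Research

We have reproved the strong completeness of Shi's logic by taking signed sets of formulae as canonical actions. The proof also separates the roles of the axioms. Rule IR4 makes the actions of different agents compatible, and axiom A9 makes every state allowed by one agent's action reachable. The remaining modal axioms and rules concern a single agent and supply enough actions.

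Two extensions lie outside the present argument. One is to deterministic systems, since our mechanism keeps every state compatible with a profile and does not select one. The other is to permissions of coalitions, where a joint action may ensure more than follows from what its members ensure separately.
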